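# On the Strength of RLT and Moment Relaxations of Bilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare hierarchies of convex relaxations of a bilinear function on $[0,1]^n$ with the convex hull of its graph. Following Luedtke, Namazifar and Linderoth, we use the largest ratio, over all points of the box, between the gap of a relaxation and the gap between the concave and convex envelopes. For the McCormick relaxation the worst case is known to be of order $\sqrt n$. We prove that the second level of the 0–1 moment hierarchy, a semidefinite program of polynomial size, has ratio $O(n^{1/5})$ for all real coefficients. Up to logarithmic factors, level $t$ of the reformulation-linearization technique (RLT) has worst-case ratio $(n/t)^{1/2}$, and $(n/t)^{1/4}$ when the usual semidefinite constraint is added. Even with that constraint, RLT therefore needs about $n^{1/5}$ levels to match the moment guarantee. Finally, for each $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, the first $n^\delta$ moment levels have worst-case ratio at least $n^{1/8-\varepsilon}$.

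**Keywords** Global optimization · Bilinear function · Reformulation-linearization technique · Moment relaxation

## 1 Introduction

Global optimization algorithms replace nonconvex functions by convex underestimators and concave overestimators, and their bounds depend on how far apart the two lie. We consider bilinear functions on $H=[0,1]^n$,

$$b(x)=\sum_{i<j}a_{ij}x_ix_j=\tfrac12x^TAx,$$

where $A$ is symmetric with zero diagonal. Other boxes reduce to this one by an affine change of variables. The concave and convex envelopes of $b$ at $x$ are the largest and smallest values of $\mathbb E\,b(X)$ over random vectors $X\in\{0,1\}^n$ with mean $x$ [19]. Their difference is the convex hull gap, $\mathrm{chgap}[b](x)$.

Luedtke, Namazifar and Linderoth [16] proposed to judge a relaxation by the largest ratio of its gap to $\mathrm{chgap}[b](x)$ over $x\in H$. For the McCormick relaxation [17] and positive coefficients, they proved that this ratio is at most 2. Boland et al. [5] showed that with mixed signs the worst case is of order $\sqrt n$, even on bipartite graphs. (This rules out the coloring bound in Theorem 7 of the report version of [16], which we do not use.)

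The authors of [16] also suggest applying the convex hull formulation to small subsets of the variables. Doing so consistently on all subsets of size $t$ gives level $t$ of RLT [21]. One can add a semidefinite constraint [1, 23], or pass to the moment hierarchy [15]. We ask how the gap ratio decreases along these hierarchies.

The method of [16] reduces the comparison to $\{0,1/2,1\}$-valued points. At those points a single semidefinite constraint already gives a constant ratio, by Grothendieck's inequality [7, 9], so higher levels would seem to have little left to do. However, that reduction is particular to the McCormick polytope. For stronger relaxations, the difficult points have coordinates at very different distances from their bounds. Results on maximizing a quadratic form, such as the $\Theta(n/t)$ ratio for RLT in [12], do not fix $x$ and do not address these points.

In §2 we estimate the convex hull gap at an arbitrary point and split the function into blocks according to distance from the bounds. In §3.1 we prove our main result, that the second moment level has ratio $O(n^{1/5})$. To our knowledge, the best published bound of a polynomial-size relaxation that holds at all points and for all coefficients is the $O(\sqrt n)$ of [5]. In §3.2 we bound the ratio at every level of RLT, with and without the semidefinite constraint.

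In §4 we give examples showing that the RLT bounds are tight up to logarithmic factors, and that the exponent at any fixed moment level is at least $1/8$. We do not determine the exact exponents of the moment hierarchy. Open questions are collected in §5.

*Notation:* We let $N=\{1,\dots,n\}$ with $n\ge3$, and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a matrix $B$, we write $\|B\|$ and $\|B\|_F$ for its spectral and Frobenius norms, and $B_{ST}$ for the submatrix with rows $S$ and columns $T$.

## 2 The relaxations and the convex hull gap

### 2.1 Preliminaries

For $2\le t\le n$, a *level-$t$ family* consists of probability distributions on $\{0,1\}^S$, one for each $S\subseteq N$ with $|S|\le t$, whose marginals agree on common variables. These are the feasible solutions of level $t$ of RLT. The case $t=2$ is the McCormick relaxation.

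For $r\ge2$, a *level-$r$ moment functional* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$ in $X_1,\dots,X_n$ such that

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0\ \ (\deg f\le r),\qquad \tilde{\mathbb E}[(X_i^2-X_i)f]=0\ \ (\deg f\le2r-2).$$

Either object defines a mean $x$ and a covariance matrix $\Sigma$. A moment functional has $\Sigma\succeq0$. It also induces a level-2 family, because products such as $X_i(1-X_j)$ equal their own squares modulo $X_i^2=X_i$.

For a matrix $B$ with rows and columns indexed by subsets of $N$, let $\sigma(B)=\sum_{i,j}B_{ij}\Sigma_{ij}$. The relaxed value of $b$ is $b(x)+\sigma(A)/2$. The gap of a relaxation at $x$ is the difference between the largest and smallest relaxed values with mean $x$. Independent coordinates are always feasible and give $\sigma(A)=0$. Hence, for each relaxation and for the convex hull,

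$$\tfrac12\sup|\sigma(A)|\le\text{gap}\le\sup|\sigma(A)|. \tag{1}$$

Let $R^{\rm lp}_t(n)$ be the least number such that the gap of level-$t$ families is at most $R^{\rm lp}_t(n)\,\mathrm{chgap}[b](x)$ for all $b$ and all $x\in H$. Define $R^{\rm sd}_t(n)$ likewise for level-$t$ families with $\Sigma\succeq0$, and $R^{\rm mom}_r(n)$ for level-$r$ moment functionals. These numbers are at least 1 and nondecreasing in $n$.

Put $w_i=2x_i(1-x_i)=\mathbb E|X_i-x_i|$. The positive and negative parts of $X_i-x_i$ both have mean $w_i/2$, so every level-2 family satisfies

$$|\Sigma_{ij}|=|\mathbb E(X_i-x_i)X_j|\le w_i/2=\Sigma_{ii}. \tag{2}$$

We need two standard forms of Grothendieck's inequality, with the constant rounded up to 2.

**Theorem 1 ([18])** *Let $B$ be a real matrix, and let $\kappa=\max y^TBz$ over sign vectors $y,z$.*

*(a) For vectors $v_j$ of Euclidean norm at most 1, $\sum_i\|\sum_jB_{ij}v_j\|\le2\kappa$.*

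*(b) There are probability vectors $\rho,\pi$ such that $|y^TBz|\le2\kappa(\sum_i\rho_iy_i^2)^{1/2}(\sum_j\pi_jz_j^2)^{1/2}$ for all real $y,z$.*

We also use Khintchine's inequalities [11]. If $\epsilon$ is a vector of independent uniform signs and $m$ is a positive integer, then $\mathbb E|v^T\epsilon|\ge\|v\|/\sqrt2$ and $\mathbb E(v^T\epsilon)^{2m}\le(2m)^m\|v\|^{2m}$.

### 2.2 The convex hull gap at an arbitrary point

Fix $x$. Call a random vector $\xi\in[-1,1]^n$ *admissible* if $\mathbb E|\xi_i|\le w_i$ for all $i$. Define

$$\nu(B)=\sup\ \mathbb E\sum_{i,j}B_{ij}\xi_i\eta_j,$$

where the supremum is over jointly distributed admissible $\xi,\eta$. The next lemma replaces the description by cuts that [5, 16] use at half-integral points.

**Lemma 1** $\mathrm{chgap}[b](x)\le\nu(A)\le16\,\mathrm{chgap}[b](x)$.

*Proof* If $X\in\{0,1\}^n$ has mean $x$, then $\pm(X-x)$ is admissible. The first inequality therefore follows from (1).

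Now let $\xi$ be admissible. Since $\mathbb E|\xi_i|/2\le\min\{x_i,1-x_i\}$, there are constants $\theta_i\in[0,1]$ such that $z_i=|\xi_i|/2+\theta_i(1-|\xi_i|)$ has mean $x_i$. Let $\epsilon$ be an independent uniform sign. Both $z$ and $z+\epsilon\xi/2$ lie in $H$ and have mean $x$, so their expected $b$-values lie between the envelopes. These values differ by $\mathbb E\,\xi^TA\xi/8$. Thus $|\mathbb E\,\xi^TA\xi|\le8\,\mathrm{chgap}[b](x)$.

Finally, $\xi^TA\eta=u^TAu-v^TAv$, where $u=(\xi+\eta)/2$ and $v=(\xi-\eta)/2$ are admissible. □

### 2.3 Blocks

For $s\ge1$, let $V_s=\{i\mid 2^{-s}\le w_i<2^{1-s}\}$. Variables with $w_i=0$ do not contribute to $\sigma(A)$. A *block* is a submatrix $A_{IJ}$ with $I=V_{s+\ell}$, $J=V_s$ and $\ell\ge0$. Its parameters are

$$q=2^{-s},\qquad k=2^\ell,\qquad p=q/k.$$

Thus $p\le w_i<2p$ on $I$, and $q\le w_j<2q$ on $J$. Sums over $k$ always run over powers of two.

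**Lemma 2** *Suppose a level-2 family satisfies $|\sigma(A_{IJ})|\le f(k)\,\nu(A_{IJ})$ for every block with $k<2n$, where $f\ge0$. Then*

$$|\sigma(A)|\le16\Big(1+2\sum_{k<2n}f(k)\Big)\mathrm{chgap}[b](x).$$

*Proof* The quantity $\sigma(A)$ is the sum of the $\sigma(A_{IJ})$, with blocks having $k>1$ counted twice.

Blocks with the same $k$ have disjoint row sets and disjoint column sets. Choose, independently for each of them, an admissible pair supported on its rows and columns. Multiply both vectors of each pair by one independent uniform sign, and add the pairs. The sums are admissible and the cross terms have mean zero. Hence $\sum\nu(A_{IJ})\le\nu(A)$ for each fixed $k$.

Entries of blocks with $k\ge2n$ belong to $F=\{(i,j)\mid w_j\ge nw_i>0\}$. For each row $i$ occurring in $F$, choose an event of probability $w_i\le1/n$, with these events disjoint. On the event for $i$, let $\xi$ be the $i$th unit vector, and let $\eta_j=\operatorname{sign}a_{ij}$ for $(i,j)\in F$. All other values are zero. Then $\mathbb E|\eta_j|\le n(w_j/n)$, so $\sum_Fw_i|a_{ij}|\le\nu(A)$. By (2), these blocks contribute at most $\nu(A)$ to $|\sigma(A)|$. Lemma 1 completes the proof. □

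From now on we fix a block and write $\bar\nu=\nu(A_{IJ})$. The following lemma removes the large entries of each column. It adapts the random-sign argument of [5].

**Lemma 3** *There is an $I\times J$ matrix $A'$ such that, for every level-2 family with mean $x$,*

$$|\sigma(A_{IJ})-\sigma(A')|\le3\bar\nu,\qquad \nu(A')\le7\bar\nu,\qquad Z:=\sum_j\|a'_{\cdot j}\|\le2\sqrt k\,\bar\nu/q.$$

*Proof* Take independent Bernoulli variables $\zeta$ with mean $q$ and $\delta_i$ with mean $1/k$, and independent uniform signs $\epsilon_i$. Let $Q_j=\sum_{i\in I}a_{ij}^2\delta_i$ and $c_j=\mathbb E\sqrt{Q_j}$. The pair

$$\xi_i=\zeta\delta_i\epsilon_i,\qquad \eta_j=\zeta\operatorname{sign}\sum_{i\in I}a_{ij}\delta_i\epsilon_i$$

is admissible. Khintchine's inequality therefore gives $\sum_jc_j\le\sqrt2\,\bar\nu/q$.

For a nonzero column, write $\sqrt{Q_j}=\sum_ia_{ij}^2\delta_i/\sqrt{Q_j}$. Given $\delta_i=1$, the mean of $\sqrt{Q_j}$ is at most $|a_{ij}|+c_j$. By Jensen's inequality,

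$$c_j\ge\frac1k\sum_{i\in I}\frac{a_{ij}^2}{|a_{ij}|+c_j}.$$

Obtain $A'$ by setting to zero all entries with $|a_{ij}|>c_j$. The last inequality shows that $\|a'_{\cdot j}\|^2\le2kc_j^2$, which bounds $Z$. It also shows that the deleted entries of column $j$ have absolute sum at most $2kc_j$. All deleted entries together thus have absolute sum at most $3\bar\nu/p$. Since $|\Sigma_{ij}|\le p$ and $|\mathbb E\xi_i\eta_j|\le2p$ for admissible pairs, the other two claims follow. □

**Lemma 4** *Every level-2 family satisfies $|\sigma(A_{IJ})|\le(3+2\sqrt{n/k})\bar\nu$. If $\Sigma\succeq0$, then also $|\sigma(A_{IJ})|\le2\sqrt k\,\bar\nu$.*

*Proof* The first bound follows from Lemma 3 and $|\sigma(A')|\le p\sqrt n\,Z$.

For the second, write $\Sigma$ as a Gram matrix. Its vectors have norm at most $\sqrt p$ on $I$ and at most $\sqrt q$ on $J$. Theorem 1(a), applied to $A_{IJ}$, gives $|\sigma(A_{IJ})|\le2\sqrt{pq}\,\kappa$. Using the maximizing sign vectors with probability $p$, and zero otherwise, shows that $\bar\nu\ge p\kappa$. □

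The two bounds meet near $k=\sqrt n$, where both are of order $n^{1/4}$. A better guarantee requires an improvement for these intermediate blocks.

## 3 Approximation results

### 3.1 The second level of the moment hierarchy

The main result places no restriction on the coefficients or on the point.

**Theorem 2** $R^{\rm mom}_2(n)\le Cn^{1/5}$.

The proof rests on the following estimate for one block. Conditioning a degree-four functional on one coordinate, and using inner products between rows, are ideas from work on sparse vectors and hypercontractive norms [2, 13]. Here we apply Grothendieck's inequality after conditioning on each row variable, and play the resulting bounds against each other.

**Lemma 5** *Every level-2 moment functional satisfies*

$$|\sigma(A_{IJ})|\le CD\bar\nu,\qquad\text{where } D=(kn)^{1/8}+(n/k)^{1/3}.$$

*Proof* By Lemma 4 we may assume $\bar\nu>0$, and we scale $A$ so that $\bar\nu=q$. Replacing $X_i$ by $1-X_i$, and changing the signs of the corresponding row and column, preserves $\sigma$ and $\nu$. We may therefore assume that all $x_i\le1/2$. Then $x_i\le w_i$, so $x_i\le2p$ on $I$ and $x_j\le2q$ on $J$.

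By Lemma 3, it suffices to show $|\sigma(A')|\le CDq$. Discard the zero rows and columns of $A'$. For the rest of the proof, write $a_{ij}$ for its entries and $a_i$ for its rows. We have $\nu(A')\le7q$ and $Z\le2\sqrt k$.

*Step 1: weights for the rows and columns.* Consider the linear program that maximizes $\mathbb E\sum_{i\in S}|a_i\cdot z|$ over distributions on pairs $(S,z)$, with $S\subseteq I$ and $z\in\{\pm1\}^J$, subject to $\mathbb P(i\in S)\le1/k$ for all $i$. Using such a distribution with probability $q$, with $\xi_i=\operatorname{sign}(a_i\cdot z)$ on $S$ and $\eta=z$, gives an admissible pair. The optimal value is therefore at most 7.

Duality gives $\lambda^0\ge0$ and $\mu$ with $\mu+\sum_i\lambda_i^0/k\le7$ and

$$\sum_{i\in S}|a_i\cdot z|\le\mu+\sum_{i\in S}\lambda_i^0\qquad\text{for all }S,z.$$

Taking $S=\emptyset$ shows $\mu\ge0$. Hence $\mu\le7$ and $\sum_i\lambda_i^0\le7k$. Apply Theorem 1(a) to the rows for which the positive part below is nonzero. We obtain

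$$\sum_i\Big(\Big\|\sum_ja_{ij}v_j\Big\|-2\lambda_i^0\Big)_+\le14\qquad\text{whenever all }\|v_j\|\le1. \tag{3}$$

Taking $S=I$ shows that $A'$ has $\kappa\le14k$. Let $\rho,\pi^0$ be the probability vectors given by Theorem 1(b), and set

$$\pi_j=\frac12\Big(\pi_j^0+\frac{\|a_{\cdot j}\|}Z\Big),\qquad W_{ii'}=\sum_j\frac{a_{ij}a_{i'j}}{\pi_j},\qquad \lambda_i=2\lambda_i^0+k\rho_i+\sqrt{kW_{ii}/n}.$$

Since $\sum_iW_{ii}\le2Z^2\le8k$, we have $\sum_i\sqrt{W_{ii}}\le\sqrt{8kn}$. Consequently,

$$\sum_i\lambda_i\le18k,\qquad |W_{ii'}|\le\sqrt{W_{ii}W_{i'i'}}\le\frac nk\lambda_i\lambda_{i'}. \tag{4}$$

Let $B_{ij}=a_{ij}/\sqrt{\lambda_i\pi_j}$. Because $\lambda\ge k\rho$ and $\pi\ge\pi^0/2$, Theorem 1(b) gives $\|B\|\le C\sqrt k$. Also,

$$\|B\|_F^2=\sum_iW_{ii}/\lambda_i\le\sqrt{n/k}\sum_i\sqrt{W_{ii}}\le\sqrt8\,n.$$

As $W_{ii'}=\sqrt{\lambda_i\lambda_{i'}}\,(BB^T)_{ii'}$, the Cauchy–Schwarz inequality yields

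$$\sum_{i,i'}|W_{ii'}|\le\Big(\sum_i\lambda_i\Big)\|B\|\,\|B\|_F\le Ck\sqrt{kn}. \tag{5}$$

*Step 2: conditioning on one row variable.* Give the polynomials of degree at most two the semi-inner product $\langle f,g\rangle=\tilde{\mathbb E}[fg]$. Define

$$L_i=\sum_ja_{ij}X_j,\qquad \beta_{ii'}=\frac{\|X_iL_{i'}\|}{\sqrt{2p}\,\lambda_{i'}}.$$

For fixed $i$, the vectors $v_j=X_iX_j/\sqrt{2p}$ have norm at most 1, since $\tilde{\mathbb E}[X_iX_j]\le x_i$. Thus (3) gives

$$\sum_{i'}\lambda_{i'}(\beta_{ii'}-1)_+\le14\qquad\text{for every }i. \tag{6}$$

Now $\sigma(A')=\sum_i\tilde{\mathbb E}[X_iL_i]-\sum_{i,j}a_{ij}x_ix_j$. The last sum has absolute value at most $7q$, because $\pm x$ is admissible. Moreover,

$$|\tilde{\mathbb E}[X_iL_i]|=|\langle X_i,X_iL_i\rangle|\le2p\lambda_i\beta_{ii}.$$

By (4), the rows with $\beta_{ii}\le D$ contribute at most $36qD$. Let $I_1$ be the set of the other rows. It remains to bound

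$$M=2p\sum_{i\in I_1}\lambda_i\beta_{ii}.$$

*Step 3: the remaining rows.* For $i\in I_1$, let $\varphi_i=X_iL_i/(\lambda_i\beta_{ii})$. Then $\|\varphi_i\|^2=2p$ and $\langle\varphi_i,L_i\rangle=2p\lambda_i\beta_{ii}$. Hence

$$M=\sum_j\Big\langle\sum_{i\in I_1}a_{ij}\varphi_i,\ X_j\Big\rangle.$$

Since $\sum_j\pi_j\|X_j\|^2\le2q$, Cauchy–Schwarz with weights $\pi_j$ gives

$$M^2\le2q\sum_{i,i'\in I_1}W_{ii'}\langle\varphi_i,\varphi_{i'}\rangle. \tag{7}$$

The key observation is that the four linear factors in this inner product can be regrouped:

$$\langle X_iL_i,\,X_{i'}L_{i'}\rangle=\langle X_iL_{i'},\,X_{i'}L_i\rangle.$$

Applying Cauchy–Schwarz to each side, and using $\beta_{ii},\beta_{i'i'}>D$, we find

$$|\langle\varphi_i,\varphi_{i'}\rangle|\le2p\min\{1,\ \beta_{ii'}\beta_{i'i}/D^2\}.$$

For every $\beta\ge0$ we have $\min\{1,\beta^2/D^2\}\le4/D^2+2(\beta-1)_+/D$. This is clear for $\beta\le2$, and for $\beta>2$ the left side is at most $\beta/D$. Taking $\beta=\max\{\beta_{ii'},\beta_{i'i}\}$ gives

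$$|\langle\varphi_i,\varphi_{i'}\rangle|\le\frac{8p}{D^2}+\frac{4p}D\big((\beta_{ii'}-1)_++(\beta_{i'i}-1)_+\big).$$

Insert this in (7). Bound the first term using (5), and the second using (4) and (6). Since $pk=q$,

$$M^2\le Cqp\Big(\frac{k\sqrt{kn}}{D^2}+\frac nD\Big)=Cq^2\Big(\frac{\sqrt{kn}}{D^2}+\frac n{kD}\Big)\le Cq^2D^2.$$

The last inequality is the reason for the choice of $D$. □

*Proof of Theorem 2* By Lemmas 4 and 5, we may apply Lemma 2 with

$$f(k)=\begin{cases}2\sqrt k,&k\le n^{2/5},\\ C\big((kn)^{1/8}+(n/k)^{1/3}\big),&n^{2/5}<k\le n^{3/5},\\ 3+2\sqrt{n/k},&k>n^{3/5}.\end{cases}$$

Each of the four nonconstant terms forms a geometric series whose largest term is $O(n^{1/5})$. The constant term contributes $O(\ln n)$. The result follows from (1). □

### 3.2 The RLT hierarchy

We next bound the ratio at each level of RLT.

**Theorem 3** *For $2\le t\le n$,*

$$R^{\rm lp}_t(n)\le C(n/t)^{1/2}\ln n,\qquad R^{\rm sd}_t(n)\le C(n/t)^{1/4}\ln n.$$

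We round by conditioning on a random sample of variables, as in [3, 8]. An error of order $t^{-1/2}$ also appears in the approximate Cauchy–Schwarz inequality of [14]. What we need is an error, relative to $\bar\nu$, that decreases with $k$.

**Lemma 6** *Every level-$t$ family satisfies*

$$|\sigma(A_{IJ})|\le C\Big(1+\sqrt{\frac{n\ln(2k)}{kt}}\Big)\bar\nu.$$

*Proof* Again it suffices to treat $A'$, whose entries we denote by $a_{ij}$. We discard its zero columns. Let $h=\lfloor t/2\rfloor$, $Y=X-x$ and $\pi_j=\|a_{\cdot j}\|/Z$. Draw $j_1,\dots,j_{2h}$ independently from $\pi$, and then draw the corresponding variables from their distribution in the family.

For each $i\in N$, let $\xi_i$ be the conditional mean of $Y_i$ given $X_{j_1},\dots,X_{j_h}$. This is defined because $h+1\le t$. The vector $\xi$ is admissible, even conditionally on the sampled indices. Put

$$F_i=\frac1h\sum_{u\le h}\frac{a_{ij_u}}{\pi_{j_u}}Y_{j_u},\qquad F_i'=\frac1h\sum_{u>h}\frac{a_{ij_u}}{\pi_{j_u}}Y_{j_u}.$$

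The variables in $F_i$ are among those conditioned on, so $\mathbb E\xi_iF_i=\sum_ja_{ij}\Sigma_{ij}$. The indices in $F_i'$ are independent of the first $h$ indices and their values, so $\mathbb E\xi_iF_i'=\sum_ja_{ij}\mathbb E\xi_i\xi_j$. Therefore

$$|\sigma(A')|\le\nu(A')+\sum_{i\in I}\mathbb E\,|\xi_i|\,|F_i-F_i'|. \tag{8}$$

After sampling, swap $j_u$ with $j_{u+h}$ with probability $1/2$, independently for each $u\le h$. This leaves the joint distribution unchanged, and makes $F_i-F_i'$ a sum with independent random signs. Condition on the indices before swapping, and put

$$S_i^2=\frac2{h^2}\sum_{u\le2h}\Big(\frac{a_{ij_u}}{\pi_{j_u}}\Big)^2.$$

Khintchine's inequality, with $Y_j^2\le1$ and $\mathbb EY_j^2\le q$, bounds the conditional $2m$th moment of $F_i-F_i'$ by $(2m)^mqS_i^{2m}$. Take $m=\log_2(2k)$. Since $|\xi_i|\le1$, Hölder's inequality bounds the conditional mean of $|\xi_i||F_i-F_i'|$ by

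$$(2p)^{1-1/(2m)}q^{1/(2m)}\sqrt{2m}\,S_i\le4p\sqrt m\,S_i.$$

Finally, $\mathbb E\sum_iS_i^2=4Z^2/h$. The sum in (8) is thus at most $8pZ\sqrt{mn/h}\le16\sqrt{mn/(kh)}\,\bar\nu$. □

*Proof of Theorem 3* The factors in Lemma 6 sum, over $k<2n$, to $O(\ln n+\sqrt{n/t})$. If $\Sigma\succeq0$, use the second bound of Lemma 4 for $k\le\sqrt{n/t}$, and Lemma 6 for larger $k$. The sum is then $O(\ln n+(n/t)^{1/4}\sqrt{\ln n})$. Apply Lemma 2 and (1). □

## 4 Worst-case examples

Our examples have the form $b(x)=\sum_{i\in I,\,j\in J}M_{ij}x_ix_j$, where $I,J$ now denote a partition of the variables and $M_{ij}\in\{0,\pm1\}$. By (1), any feasible $\Sigma$ gives a gap of at least $\sigma(M)$. By Lemma 1, $\mathrm{chgap}[b](x)\le2\nu(M)$.

### 4.1 The RLT hierarchy

**Theorem 4** *For $2\le t\le n$,*

$$R^{\rm lp}_t(n)\ge c\,\frac{(n/t)^{1/2}}{\ln n},\qquad R^{\rm sd}_t(n)\ge c\,\frac{(n/t)^{1/4}}{\sqrt{\ln n}}.$$

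We use two routine lemmas, proved in the appendix. The second is a version of the local Gaussian construction of [6].

**Lemma 7** *There is an absolute constant $C_0\ge1$ such that, whenever $|J|=m$ and $|I|=n-m$, some $M\in\{\pm1\}^{I\times J}$ satisfies*

$$\|M_{SJ}\|^2\le C_0(m+|S|\ln n)\ \ \text{for all }S,\qquad \|M_{ST}\|^2\le C_0t\ln n\ \ \text{for all }|S|,|T|\le t.$$

**Lemma 8** *Let $\Gamma$ be symmetric with zero diagonal, and suppose its principal submatrices of order at most $t$ have norm at most $1/2$. Then there is a level-$t$ family of $\pm1$-valued variables $s_i$ with $\mathbb Es_i=0$ and $\mathbb Es_is_j=\Gamma_{ij}$ for $i\ne j$.*

*Proof of Theorem 4* Let $0<p\le1$ and $1\le m\le\min\{n/2,\ pn\ln n\}$. Take $M$ from Lemma 7, and set $x_i=p/2$ on $I$ and $x_j=1/2$ on $J$.

We first bound the convex hull gap. If $y\in\{0,\pm1\}^I$ has support $S$ and $z\in[-1,1]^J$, then

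$$y^TMz\le C\big(m\sqrt{|S|}+|S|\sqrt{m\ln n}\big).$$

Every $y\in[-1,1]^I$ is an average of such vectors with $\mathbb E|S|=\|y\|_1$. The right side is concave and increasing in $|S|$, and $\sum_{i\in I}w_i\le pn$. Since $m\le pn\ln n$, we get

$$\mathrm{chgap}[b](x)\le Cpn\sqrt{m\ln n}. \tag{9}$$

Now let $\alpha=(16C_0t\ln n)^{-1/2}$, and let $\gamma\ge0$ satisfy

$$\gamma C_0(m+t\ln n)\le1/4. \tag{10}$$

Consider

$$\Gamma=\begin{pmatrix}\gamma(MM^T-m\,\mathrm{Id})&\alpha M\\ \alpha M^T&0\end{pmatrix}.$$

On any $t$ indices, the diagonal block and the off-diagonal part each have norm at most $1/4$. Let $s$ be the family given by Lemma 8, and let $\zeta$ be an independent Bernoulli variable with mean $p$. Define

$$X_i=\zeta(1+s_i)/2\quad(i\in I),\qquad X_j=(1+s_j)/2\quad(j\in J).$$

This is a level-$t$ family with mean $x$, and

$$4\Sigma=\begin{pmatrix}p(1-p)\mathbf 1\mathbf 1^T+p(1-\gamma m)\,\mathrm{Id}+p\gamma MM^T&p\alpha M\\ p\alpha M^T&\mathrm{Id}\end{pmatrix}. \tag{11}$$

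Thus $\sigma(M)\ge p\alpha mn/8$. By (9), the gap ratio is at least $c\sqrt{m/t}/\ln n$.

The choice $p=1$, $\gamma=0$, $m=\lfloor n/2\rfloor$ proves the first bound.

For the second, we may assume $t\le n/(4\ln^2n)$, since otherwise $R_t^{\rm sd}(n)\ge1$ suffices. Choose

$$p=\sqrt{t/n},\qquad m=\lfloor\sqrt{tn}\,\ln n\rfloor,\qquad \gamma=p\alpha^2.$$

The left side of (10) is at most $(1+p)/16$. The Schur complement of the lower right block in (11) is $p(1-p)\mathbf 1\mathbf 1^T+p(1-\gamma m)\,\mathrm{Id}$, which is positive semidefinite. Hence $\Sigma\succeq0$, and substituting $m$ gives the result. □

Together with Theorem 2, this separates the hierarchies.

**Corollary 1** *If $t=o(n^{1/5}/\ln^2n)$, then $R^{\rm mom}_2(n)=o(R^{\rm sd}_t(n))$. If $t=o(n^{3/5}/\ln^2n)$, then $R^{\rm mom}_2(n)=o(R^{\rm lp}_t(n))$.*

### 4.2 The moment hierarchy

**Theorem 5** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$ and all $2\le r\le n^\delta$,*

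$$R^{\rm mom}_r(n)\ge n^{1/8-\varepsilon}.$$

The moment functional below is that of Grigoriev [10] and Schoenebeck [20]. Introducing variables for the satisfying assignments of a constraint follows the densest subgraph construction of [4]. The exponent comes from using first-order Reed–Muller constraints and counting their parity checks directly.

Fix a small $\theta>0$. Let $d$ be a large power of two, and let $V$ be the binary vector space with $d$ elements. Set

$$m=\lceil d^{3/(1-\theta)}\rceil,\qquad Q=m^{\theta/8},\qquad J=\{1,\dots,m\},\qquad I=\{1,\dots,m\}\times V.$$

For each $g\in\{1,\dots,m\}$, choose an injection $\phi_g:V\to J$ and signs $\tau_{gz}$, $z\in V$. Row $(g,v)$ of $M$ has the entry $\tau_{gz}(-1)^{v\cdot z}$ in column $\phi_g(z)$ for each $z$, and zeros elsewhere.

Let $\mathcal K$ be the family of subsets of $V$ with even size and sum zero. It is a group under symmetric difference $\triangle$, and its nonempty members have at least four elements. For a *word* $y=(y_1,\dots,y_m)\in\mathcal K^m$, define

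$$|y|=\#\{g\mid y_g\ne\emptyset\},\qquad \partial y=\phi_1(y_1)\triangle\cdots\triangle\phi_m(y_m),\qquad \tau(y)=\prod_g\prod_{z\in y_g}\tau_{gz}.$$

Both $\partial$ and $\tau$ are group homomorphisms. The next lemma is proved in the appendix.

**Lemma 9** *For large $d$, the injections and signs can be chosen so that*

*(a) $|\partial y|>\theta|y|$ whenever $1\le|y|\le Q$;*

*(b) $\sum_{i\in I}\big(|(M\eta)_i|-\sqrt{2d\ln d}\big)_+\le3m\sqrt d$ for all $\eta\in[-1,1]^J$.*

*Proof of Theorem 5* Let $2\le r\le\theta Q/8$. We first define a functional on polynomials of degree at most $4r$ in variables $s_j$, $j\in J$, reduced modulo $s_j^2=1$. Write $s_T=\prod_{j\in T}s_j$. Set $\tilde{\mathbb E}s_T=\tau(y)$ if $T=\partial y$ for a word with $|y|\le Q/2$, and $\tilde{\mathbb E}s_T=0$ otherwise. By Lemma 9(a), such a word is unique. We claim that

$$\tilde{\mathbb E}s_{T\triangle\partial y}=\tau(y)\,\tilde{\mathbb E}s_T\qquad\text{if }|y|\le Q/2\text{ and }|T|,\,|T\triangle\partial y|\le4r. \tag{12}$$

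Indeed, suppose $T=\partial y'$ with $|y'|\le Q/2$. Then $|y\triangle y'|\le Q$ and $|\partial(y\triangle y')|\le\theta Q/2$, so Lemma 9(a) gives $|y\triangle y'|\le Q/2$. The same argument applies with $T$ and $T\triangle\partial y$ exchanged. In all other cases both sides vanish.

By (12), the condition $\tilde{\mathbb E}s_{T\triangle T'}\ne0$ is an equivalence relation on sets of size at most $2r$. In a class with representative $T_0$,

$$\tilde{\mathbb E}s_{T\triangle T'}=(\tilde{\mathbb E}s_{T\triangle T_0})(\tilde{\mathbb E}s_{T'\triangle T_0}).$$

The moment matrix is therefore block diagonal with positive semidefinite blocks. Thus $\tilde{\mathbb E}f^2\ge0$ for $\deg f\le2r$.

Fix $g$ and write $\hat s_z=\tau_{gz}s_{\phi_g(z)}$. Suppose a polynomial $P(\hat s)$ of degree at most 4 vanishes on the $2d$ vectors $\pm((-1)^{v\cdot z})_{z\in V}$. These vectors form a group. Two monomials $\hat s_U,\hat s_{U'}$ define the same character of this group exactly when $U\triangle U'\in\mathcal K$. Since distinct characters are linearly independent, the coefficients of $P$ sum to zero within each class of monomials. By (12), $\tilde{\mathbb E}[\hat s_Uf]$ is constant on each class. Hence

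$$\tilde{\mathbb E}[Pf]=0\qquad\text{for }\deg f\le4r-4. \tag{13}$$

For $i=(g,v)$ and $j\in J$, substitute

$$L_i=\frac1d\sum_{z\in V}(-1)^{v\cdot z}\hat s_z,\qquad X_i=\frac{L_i^2+L_i}2,\qquad X_j=\frac{1+s_j}2.$$

On the $2d$ vectors above, $L_i\in\{0,\pm1\}$. So (13) applies to $X_i^2-X_i$ and to $X_iL_i-X_i$. The substitution therefore gives a level-$r$ moment functional. Let $x$ be its mean.

Every set $\partial y$ has even size, so $\tilde{\mathbb E}s_j=0$ and $x_j=1/2$. Parseval's identity gives $\sum_vL_{(g,v)}^2=1$, and hence $\sum_{i\in I}x_i=m/2$. It follows that

$$\sigma(M)=\frac d2\sum_{i\in I}\tilde{\mathbb E}[X_iL_i]=\frac{md}4.$$

On the other hand, $\sum_{i\in I}w_i\le m$, so Lemma 9(b) gives $\nu(M)\le m\sqrt{2d\ln d}+3m\sqrt d$. The gap ratio is thus at least $c\sqrt{d/\ln d}$.

The example has $m(d+1)$ variables. Given $n$, take the largest $d$ for which this is at most $n$. Then $d$ has order $n^{(1-\theta)/(4-\theta)}$, and $m\ge cn^{3/4}$. A sufficiently small $\theta$ and $\delta=\theta/16$ complete the proof. □

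## 5 Concluding remarks

For bilinear functions with mixed signs, the choice of hierarchy changes the exponent of the gap ratio. Up to logarithmic factors, one semidefinite constraint takes the square root of the worst-case ratio at every level of RLT. The second moment level has polynomial size, and its guarantee is matched by that combination only at a level of about $n^{1/5}$.

These differences between semidefinite relaxations cannot be seen at half-integral points. More generally, if the nonzero numbers $x_i(1-x_i)$ lie within a factor $K$ of each other, Lemmas 2 and 4 give a ratio of $O(\sqrt K)$ for level-2 families with $\Sigma\succeq0$.

For each fixed $r\ge2$, our results place the exponent of $R^{\rm mom}_r(n)$ between $1/8$ and $1/5$. Its value remains open, as does the question whether it keeps decreasing after the second level. We have also not determined the logarithmic factors in Theorems 3 and 4.

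## 6 Appendix

### 6.1 Proof of Lemma 7

Choose the entries independently and uniformly. An $a\times a'$ matrix of independent signs has norm greater than $C(\sqrt a+\sqrt{a'}+u)$ with probability at most $2e^{-u^2}$ [22, Theorem 4.4.5].

For the first property, take $u^2=3|S|\ln n$. The total failure probability is at most $2\sum_{a\ge1}n^{-2a}\le1/4$. For the second, take $u^2=4t\ln n$. There are at most $n^{3t}$ pairs $(S,T)$, so the failure probability is at most $2n^{-t}\le2/9$. □

### 6.2 Proof of Lemma 8

Let $G=\mathrm{Id}+\sin(\pi\Gamma/2)$, with the sine taken entrywise. The spectral norm is submultiplicative under entrywise products. The power series of the sine therefore gives $\|G_{SS}-\mathrm{Id}\|\le\sinh(\pi/4)<1$ for $|S|\le t$.

On each such $S$, take the signs of a centered Gaussian vector with covariance $G_{SS}$. These distributions have consistent marginals, and $\mathbb Es_is_j=(2/\pi)\arcsin G_{ij}=\Gamma_{ij}$ for $i\ne j$. □

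### 6.3 Proof of Lemma 9

Choose all injections and signs independently and uniformly.

(a) Fix a word with $1\le|y|=\ell\le Q$ and total size $h=\sum_g|y_g|$, so that $4\ell\le h\le d\ell$. Reveal the $h$ values $\phi_g(z)$, $z\in y_g$, one at a time. Each repeats an earlier value with conditional probability at most $h/(m-d)\le2h/m\le1$. If $|\partial y|\le\theta\ell$, there are at least $(h-\theta\ell)/2$ repeats. This has probability at most

$$2^h(2h/m)^{h/2}m^{\theta\ell/2}.$$

The family $\mathcal K$ has at most $d^{a-1}/a!$ members of size $a\ge1$. By the multinomial theorem, the number of words with given $\ell,h$ is at most

$$m^\ell d^{h-\ell}\ell^h/h!\le m^\ell d^{h-\ell}(e\ell/h)^h.$$

Since $h\ge4\ell$, the product of these two bounds is at most

$$\big(m^{1+\theta/2}/d\big)^\ell\big(4d\sqrt{Q/m}\big)^h.$$

For large $d$ we have $4d\sqrt{Q/m}\le1/2$. Summing over $h\ge4\ell$ and using $d^3\le m^{1-\theta}$ gives at most $2(256m^{-\theta/4})^\ell$. The sum of these terms over $\ell\ge1$ tends to zero.

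(b) By convexity, it suffices to consider $\eta\in\{\pm1\}^J$. Fix $\eta$ and the injections, and let $\lambda=\sqrt{2\ln d/d}$. Define

$$E_g=\sum_{v\in V}\big(|(M\eta)_{(g,v)}|-\lambda d\big)_+.$$

Rows with the same $g$ are orthogonal. A signed sum of $a$ of the numbers $(M\eta)_{(g,v)}$ is thus a linear form in the $\tau_{gz}$ whose squared coefficients sum to $ad$. Now $E_g$ is the maximum, over subsets of rows and their signs, of such a sum minus $a\lambda d$. Hence

$$\mathbb Ee^{\lambda E_g}\le\sum_{a=0}^d\binom da2^ae^{-a\lambda^2d/2}=(1+2/d)^d\le e^2.$$

The $E_g$ are independent, so $\mathbb P(\sum_gE_g>3m/\lambda)\le e^{-m}$. A union bound over the $2^m$ choices of $\eta$ finishes the proof, as $1/\lambda\le\sqrt d$. □
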